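# Approximation regret in bandit correlation clustering: minimizing disagreements can be polynomially harder than maximizing agreements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bandit correlation clustering, a learner clusters a graph with $n$ vertices and $m$ edges for $T$ rounds, and sees only the random edge weights that count towards its objective. We study the regret against a $(1+\varepsilon)$-approximation of the best clustering, for $0<\varepsilon\le1$, independent weights in $[0,1]$, graphs without isolated vertices, and unrestricted computation. For minimization of disagreements and $T\ge n^4/\varepsilon^2$, we prove that the minimax regret is $m/\varepsilon$, up to factors polylogarithmic in $n/\varepsilon$, in two cases: (1) on every regular graph, for every $\varepsilon$; (2) on every graph, for $\varepsilon\le m/n^2$. For maximization of agreements, and for minimization with all weights observed, the regret is only $O((m+n/\varepsilon)\log^2(nT))$. The two objectives, which are equivalent under exact regret, can therefore differ by a factor of nearly $n$. The lower bound embeds switching networks as minors of the graph and hides their best routes by moment matching.

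**Keywords** Correlation clustering · Combinatorial multi-armed bandit · Approximation regret · Lower bounds · Graph minors

## 1 Introduction

Correlation clustering partitions a graph according to pairwise evidence for and against grouping vertices (Bansal et al. 2004). MIN-CC minimizes the evidence that the partition contradicts, and MAX-CC maximizes the evidence that it respects. Gullo, Mandaglio and Tagarelli (2023) formulated both as combinatorial multi-armed bandit (CMAB) problems with unknown random weights. They defined an approximation regret for MIN-CC, and proved for both objectives a bound with leading term $O(m^2\log T/\Delta_{\min})$, where $\Delta_{\min}$ is a minimum gap. They gave no lower bound.

**How small can the approximation regret be?** General small-loss bounds give regret about $m/\varepsilon$ against a $(1+\varepsilon)$-approximation. There is good reason to expect less when the weights are independent, as in the experiments of Gullo et al. A graph has at most $n^n$ clusterings, and independent errors average out over the edges. This suggests paying $1/\varepsilon$ per vertex rather than per edge.

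We show that this expectation is right for MAX-CC and wrong for MIN-CC. For small $\varepsilon$ and long horizons, MIN-CC costs about $1/\varepsilon$ per edge whatever the graph.

**Contributions.** Throughout, $0<\varepsilon\le1$ and the graph has no isolated vertices.

- For independent weights and $T\ge n^4/\varepsilon^2$, we prove that MIN-CC has minimax regret at least $m/(\varepsilon\operatorname{polylog}n)$. This holds on every graph if $\varepsilon\le m/n^2$. It holds for every $\varepsilon$ if the maximum degree is at most $\log_2n$ times the average degree. On complete graphs we obtain $\Omega(n^2/(\varepsilon\log^3n))$ (Sect. 4).
- We match these bounds, up to factors polylogarithmic in $n/\varepsilon$, with a variant of the CC-CLCB algorithm of Gullo et al. Its bound involves neither $T$ nor a gap (Sect. 5.1).
- For independent weights and unrestricted computation, we prove regret $O((m+n/\varepsilon)\log^2(nT))$ for MAX-CC, and for MIN-CC with full information (Sect. 5.2).

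For example, take the complete graph, $\varepsilon=1/n$ and $T=n^6$. The minimax regret is $\Omega(n^3/\log^3n)$ for MIN-CC and $O(n^2\log^2n)$ for MAX-CC.

Sections 2 and 3 give background and definitions, and Sect. 6 concludes. Complete proofs are in the Appendix.

## 2 Background and related work

### 2.1 Correlation clustering

With general weights, MAX-CC has constant-factor approximations, whereas MIN-CC is as hard to approximate as multicut (Charikar et al. 2005; Demaine et al. 2006). That difference is computational, while the one proved here is statistical. Kuroki et al. (2024) also cluster from noisy weights, but they query individual pairs and evaluate only the final clustering.

### 2.2 Combinatorial multi-armed bandit

With $d$ base arms and optimal cumulative loss $L^*$, exact regret $\tilde O(\sqrt{dL^*})$ is achievable (Bubeck and Sellke 2020, improving on Lykouris et al. 2018). Since $\sqrt{dL^*}\le\varepsilon L^*+d/(4\varepsilon)$ and $d=2m$, the order of our MIN-CC upper bound is already known. We include a direct proof that uses the oracle model of Gullo et al. Quinn and Aggarwal (2026) give horizon-free approximation regret for submodular rewards under full-bandit feedback.

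Independence is known to help (Combes et al. 2015). The bounds of Wagenmaker et al. (2021) give exact regret with leading term $\tilde O(\sqrt{nmT})$ for our problem, in place of $\tilde O(m\sqrt T)$. We show that no corresponding improvement of $\sqrt{mL^*}$ exists on any graph.

The standard lower bounds (Audibert et al. 2014; Kveton et al. 2015) choose a convenient action set. Here the action set consists of all clusterings of a prescribed graph, and only the weights can be chosen.

## 3 Problem definition

Let $G=(V,E)$ be a simple graph without isolated vertices. Put $n=|V|$, $m=|E|$ and $\lambda=\lceil\log_2n\rceil$. Each edge $e$ has two *arms*: random weights $W_e^+,W_e^-\in[0,1]$ with unknown means $\mu_e^+,\mu_e^-$, redrawn independently in each round. An instance is *independent* if its $2m$ weights are mutually independent.

A clustering $\mathcal C$ has expected disagreement and agreement

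$$d(\mathcal C)=\sum_{e\text{ intra-cluster}}\mu_e^-+\sum_{e\text{ inter-cluster}}\mu_e^+,\qquad a(\mathcal C)=\sum_{e\text{ intra-cluster}}\mu_e^++\sum_{e\text{ inter-cluster}}\mu_e^-.$$

In round $t$ the learner plays $\mathcal C_t$ and observes the $m$ arms that occur in its objective. Under *full information* it observes all arms. Write $\mathrm{OPT}$ for $\min d$ or $\max a$, as appropriate.

**Definition 1** (*Approximation regret*) For $0<\varepsilon\le1$, the regrets for MIN-CC and MAX-CC are, respectively,

$$\mathbb E\sum_{t=1}^Td(\mathcal C_t)-(1+\varepsilon)T\,\mathrm{OPT}\qquad\text{and}\qquad\frac{T\,\mathrm{OPT}}{1+\varepsilon}-\mathbb E\sum_{t=1}^Ta(\mathcal C_t).$$

Let $R_{\min}$ and $R_{\max}$ be their minimax values over independent instances on $G$. Algorithms may be randomized, know $G,\varepsilon,T$, and have unlimited computation. Let $R_{\rm full}$ be the value for MIN-CC with full information.

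These are the $(\alpha,\beta)$-approximation regrets of Gullo et al. with $\alpha=1/(1+\varepsilon)$ and $\beta=1$. Setting $\varepsilon=0$ gives the *exact regret*. For exact regret, the substitution $(W^+,W^-)\mapsto(1-W^-,1-W^+)$ turns one game into the other.

## 4 Lower bounds for CMAB-MIN-CC

### 4.1 Main results

Two elementary bounds serve as a baseline.

**Lemma 1** *Let $T\ge\varepsilon^{-2}$. Then $R_{\min}=\Omega(m+n/\varepsilon)$. If $\varepsilon\le1/64$, then $R_{\max}$ and $R_{\rm full}$ are $\Omega(n/\varepsilon)$.*

The main theorem replaces $n/\varepsilon$ by nearly $m/\varepsilon$ for MIN-CC.

**Theorem 1** *There are absolute constants $c_1,c_2>0$ with the following property. Let $T\ge n^4/\varepsilon^2$, and suppose that either*

*(a) $\varepsilon\le m/n^2$, or*

*(b) the maximum degree of $G$ is at most $\lambda$ times its average degree.*

*Then $R_{\min}\ge c_1m/(\varepsilon\lambda^{c_2})$.*

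**Theorem 2** *If $G$ is complete and $T\ge n^4/\varepsilon^2$, then $R_{\min}=\Omega(n^2/(\varepsilon\lambda^3))$.*

**Corollary 1** *Fix any $G$. Suppose that for every $T$ some MIN-CC algorithm has exact regret at most $\sqrt{\Lambda T\,\mathrm{OPT}}+\Gamma(T)$ on all independent instances on $G$, where $\Lambda$ does not depend on $T$ and $\Gamma(T)=o(\sqrt T)$. Then $\Lambda\ge c_1m/\lambda^{c_2}$.*

*Proof (sketch)* We make nearly $m$ noisy edges relevant, while each good clustering pays for and observes only a few of them. The difficulty is that the cost of enforcing this structure is added to OPT, and the learner is forgiven an $\varepsilon$ fraction of it. A switching network lets many vertices each choose among $K$ alternatives with overhead only $O(\log K)$. Sections 4.2 and 4.3 describe the construction, and Appendices A.1–A.6 give the proofs. □

### 4.2 The hard instances

Let $K\ge128$ be a power of two and $D=2\log_2K$. The *Beneš network* has layers $0,\dots,D$, each a copy of $\{0,1\}^{D/2}$. Node $x$ is joined to two nodes of the next layer: $x$ itself, and $x$ with one bit flipped. The flipped positions are successively $1,\dots,D/2,D/2,\dots,1$. Every bijection from layer $0$ to layer $D$ is realized by $K$ vertex-disjoint paths, each meeting every layer once (Beneš 1965; Leighton 1992, Sect. 3.2).

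**Definition 2** (*Block*) A $(K,s)$-block is a family of disjoint connected vertex sets of $G$, consisting of $K(D+1)$ *hubs* and $Ks/2$ *leaves*. Every hub must be adjacent to every other hub and to every leaf.

Take vertex-disjoint blocks with a common $K$; the value of $s$ may vary. In each block, identify the hubs with the nodes of the network, and call the hubs of layer $D$ *outputs*. Designate $K/2$ hubs of layer $0$ as *roots*. Give each root $r$ its own set $V_r$ of $s_r=s$ leaves.

Fix a spanning tree in every hub and leaf, and one representative edge for every adjacent pair of these sets. For parameters $0<\kappa\le n^{-3}$ and $|\theta_{vj}|\le\kappa/2$, assign the following weights within each block.

| Edge | $W^+$ | $W^-$ |
|---|---|---|
| Spanning-tree edge | $1$ | $0$ |
| Two hubs of the same layer | $0$ | $1$ |
| Network edge | $s\kappa$ | $0$ |
| Root $r$ and leaf $v\in V_r$ | $\kappa$ | $0$ |
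| Leaf $v$ and output $j$ | $0$ | Bernoulli$(\kappa-\theta_{vj})$ |

All other weights are zero. Routing $r$ to output $j$ lets its leaves save

$$g_{rj}=\sum_{v\in V_r}\max\{\theta_{vj},0\}.$$

The parameters are random. Independently in each block, choose a uniform injection $r\mapsto J_r$ from roots to outputs. For $v\in V_r$, draw the $\theta_{vj}$ independently, from a law $\nu_1$ if $j=J_r$ and from a law $\nu_0$ otherwise.

**Proposition 1** *Let $T\ge n^4/\varepsilon^2$. Suppose that $G$ has disjoint $(K,s_i)$-blocks with $512\lambda^5\le s_i\le1/(30\varepsilon\lambda)$ and $b$ leaves in total. Then $R_{\min}=\Omega(Kb/(\varepsilon\lambda^5))$.*

*Proof (sketch)* A learner might locate $J_r$ cheaply by pooling a few samples from many leaves. We prevent this by giving $\nu_0$ and $\nu_1$ the same low moments but different expected positive parts. This device comes from the estimation of nonsmooth functionals (Lepski et al. 1999; Cai and Low 2011). See Appendices A.2–A.4. □

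### 4.3 Finding blocks in a given graph

The following lemmas, proved in Appendix A.5, supply the blocks for cases (a) and (b). The first is a variant of the separator argument of Mader (1972).

**Lemma 2** *For some $k\ge1$, the graph $G$ has vertex-disjoint $k$-connected subgraphs whose orders $h_i$ satisfy $k\sum_ih_i\ge m/(8\lambda^2)$.*

**Lemma 3** *Let $n$ be sufficiently large and $m\ge n\lambda^{50}$, and assume condition (b). Then $G$ has $P$ vertex-disjoint complete minors of order $h$, for some $h\ge\lambda^8$ with $Ph^2\ge m/\lambda^{123}$.*

For nearly regular graphs without sparse cuts, Krivelevich and Nenadov (2021) obtain a single complete minor with a much sharper bound. Lemma 3 assumes no expansion.

## 5 Algorithms

### 5.1 General MIN-CC oracles

A *$\rho$-oracle* returns a $\rho$-approximate MIN-CC solution for any nonnegative weights. Algorithm 1 modifies CC-CLCB by using multiplicative confidence bounds and restarts.

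**Algorithm 1** Set $\eta=\varepsilon/16$, $B=\ln(4m/\eta)/\eta$ and $R=2m(2+3B+2B\ln(1/\eta))$. Let $N_p$ and $S_p$ be the number and sum of the observations of arm $p$ in the current epoch. In each round:

1. Set $w_p=\max\{0,(1-\eta)S_p-B\}/N_p$, with $w_p=0$ if $N_p=0$.
2. Play the oracle's clustering for $w$, and update $N_p$ and $S_p$.
3. If $\sum_pS_p\ge R/\eta$, discard all observations and start a new epoch.

**Theorem 3** *For every $T$, even with dependent weights, Algorithm 1 with a $\rho$-oracle satisfies*

$$\mathbb E\sum_{t=1}^Td(\mathcal C_t)\le(1+\varepsilon)\rho T\,\mathrm{OPT}+O\Big(\frac m\varepsilon\log^2\frac n\varepsilon\Big).$$

With $\rho=1$, this matches Theorems 1 and 2 up to factors polylogarithmic in $n/\varepsilon$.

### 5.2 Full information and MAX-CC

For full information, we play an empirically optimal clustering. For MAX-CC, we use elimination with an optimal design, in the spirit of Kiefer and Wolfowitz (1960) and Wagenmaker et al. (2021). Identify a clustering with its set of arms. The two *trivial* clusterings, one cluster and all singletons, partition the arms.

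**Algorithm 2** Set $\eta=\varepsilon/160$, $\ell=\lceil\ln(8m^2T^2)\rceil$ and $H=n\ln n+\ell$. Initially all clusterings are active. For $\tau=2,4,8,\dots$, run the following phase with $q=\lceil\eta\tau\rceil+8\ell$.

1. Play each trivial clustering $q$ times. Set $u_p=2(S_p+\ell)/q$, where $S_p$ is the sum observed on arm $p$, and $U=\sum_pu_p$.
2. Choose a distribution $\pi$ on active clusterings maximizing $\sum_pu_p\ln\pi_p$. Here $\pi_p=\Pr_{\mathcal C\sim\pi}(p\in\mathcal C)$, and the sum is over arms of active clusterings.
3. Play $\tau$ independent draws from $\pi$, and each trivial clustering $q$ more times. Estimate every arm by its empirical mean in this step.
4. Deactivate clusterings whose estimated agreement is more than $2\zeta$ below the best active one, where $\zeta=\eta U+2H/(\eta\tau)$.

**Theorem 4** *For every $G$ and $T$, both $R_{\rm full}$ and $R_{\max}$ are $O((m+n/\varepsilon)\log^2(nT))$.*

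*Proof (sketch)* Both bounds use a union bound over at most $n^n$ clusterings. In MAX-CC the means of all arms sum to at most $2\,\mathrm{OPT}$, so the approximation allowance pays for exploration. Theorems 3 and 4 are proved in Appendix A.7. □

## 6 Conclusion

For $T\ge n^4/\varepsilon^2$, we have determined the approximation regret of CMAB-MIN-CC up to polylogarithmic factors, on regular graphs for all $\varepsilon\in(0,1]$ and on all graphs without isolated vertices for $\varepsilon\le m/n^2$. In these ranges, independence gains at most polylogarithmic factors.

Theorem 1 does not cover highly irregular graphs with $\varepsilon>m/n^2$, and its exponent $c_2$ is large. For constant $\varepsilon$, Lemma 1 already gives the right order. The hard instances have small means and violate the probability constraint $\mu_e^++\mu_e^-=1$. Finally, Algorithm 2 takes exponential time.

## Appendix

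### A.1: Proof of Lemma 1

Color the vertices independently and uniformly with two colors. Set $(W^+,W^-)=(1,0)$ on monochromatic edges and $(0,1)$ on the others. Then $\mathrm{OPT}=0$, while the first round costs $m/2$ in expectation. Thus $R_{\min}\ge m/2$. Since $m\ge n/2$, this settles the case $\varepsilon>1/64$.

Now let $\varepsilon\le1/64$. Take a maximal forest $F$, so $|F|\ge n/2$, and give other edges zero weights. On $F$, let $W^+=\kappa$ and $W^-\sim\mathrm{Bernoulli}(\kappa(1\pm32\varepsilon))$, with independent uniform signs. Put $\kappa=c/(\varepsilon^2T)$. For a small absolute $c$, the two laws of $T$ samples of an edge have total variation distance at most $1/2$. So in each round, each forest edge is placed wrongly with probability at least $1/4$, even under full information.

Some clustering places all forest edges correctly. In each of the three games, the exact regret is therefore at least $8\varepsilon\kappa T|F|$. The approximation allowance is at most $\varepsilon T\,\mathrm{OPT}\le2\varepsilon\kappa T|F|$. The difference is $\Omega(n/\varepsilon)$. □

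### A.2: The loss of a clustering

In the construction of Sect. 4.2, put $B_0=(2D+1)\kappa\sum_rs_r$. Note that $B_0\le5\lambda\kappa\sum_rs_r$ and $n\ge128$.

Call a clustering *legal* if it pays no arm of weight $1$. It then splits no hub or leaf, and separates the hubs of each layer of a block. In a legal clustering, let $j_r(\mathcal C)$ be the output of $r$'s block in the cluster of $r$. If there is none, call $r$ *stranded*. If $r$ is stranded or $\mathcal C$ is illegal, let $j_r(\mathcal C)$ be a fixed output of the block.

Let $x_r(\mathcal C)$ count the intra-cluster leaf–output edges $(v,j)$ with $v\in V_r$ and $j\ne j_r(\mathcal C)$. We call these edges *off-route*. Both $j_r$ and $x_r$ depend on $\mathcal C$ alone.

**Lemma 4** *We have $\mathrm{OPT}\le B_0-\sum_rg_{rJ_r}$, and every clustering satisfies*

$$d(\mathcal C)\ge B_0-\sum_rg_{r,j_r(\mathcal C)}+\frac\kappa2\sum_rx_r(\mathcal C).\tag{1}$$

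*Proof* In each block, extend $r\mapsto J_r$ to a bijection and use its $K$ routing paths as clusters. This cuts $KD$ network edges, at cost $2Ds\kappa$ per root. Put $v\in V_r$ with $r$ if $\theta_{vJ_r}>0$, and alone otherwise. The leaf then costs $\kappa-\max\{\theta_{vJ_r},0\}$. This proves the first claim.

An illegal clustering costs at least $1\ge5\lambda\kappa n+\kappa m/2$, so it satisfies (1). Let $\mathcal C$ be legal, and consider one block.

The intra-cluster network edges between layers $i-1$ and $i$ form a matching, say of size $K-z_i$. The network thus costs $s\kappa(KD+\sum_iz_i)$. Following these matchings from a stranded root leads to a node before layer $D$ with no forward partner. Distinct roots lead to distinct nodes. Hence $\sum_iz_i$ is at least the number of stranded roots, and we may charge an extra $s\kappa$ to each.

Every off-route edge costs at least $\kappa/2$. A stranded root and its leaves therefore account for at least $s\kappa+\kappa x_r/2$ beyond the base network cost.

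If $r$ is not stranded, a leaf of $V_r$ in its cluster pays $\kappa-\theta_{v,j_r}$ and has no off-route edge. Any other leaf of $V_r$ pays $\kappa$ plus the cost of its off-route edges. These leaves account for at least $s\kappa-g_{r,j_r}+\kappa x_r/2$. Summing gives (1). □

### A.3: Searching for the hidden outputs

Let $T\ge K$ and $N=\lceil32T/K\rceil$, so that $N\le64T/K\le T/2$. Put $\gamma_r=30\varepsilon\lambda s_r\kappa$. For $\xi\in\{0,1\}$, let $Q_\xi$ be the law of $N$ samples from Bernoulli$(\kappa-\theta)$ after a single draw $\theta\sim\nu_\xi$.

**Lemma 5** *Suppose that every root $r$ satisfies:*

*(i) $\gamma_r\le\kappa$, and $g_{rj}\le8\lambda^2\gamma_r$ always holds;*

*(ii) with probability at least $1-2n^{-3}$, we have $g_{rJ_r}\ge g_{rj}+\gamma_r$ for all $j\ne J_r$;*

*(iii) $s_r\,\mathrm{TV}(Q_0,Q_1)\le1/128$.*

*Then $R_{\min}\ge5\varepsilon\lambda\kappa T\sum_rs_r$.*

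*Proof* Fix an algorithm and a root $r$, and set

$$Z_r=\sum_{t=1}^T\Big(g_{rJ_r}-g_{r,j_r(\mathcal C_t)}+\frac\kappa2x_r(\mathcal C_t)\Big).$$

We compare with an environment that has no hidden output for $r$, as in Auer et al. (2002). Generate the samples of each arm in advance, and reveal them in order as the arm is observed.

Let $X(t)=\sum_{t'\le t}x_r(\mathcal C_{t'})$. Let $n_j(t)$ count the rounds $t'\le t$ with $j_r(\mathcal C_{t'})=j$, plus the off-route observations of edges $(v,j)$, $v\in V_r$, up to round $t$. Each such edge has been observed at most $n_j(t)$ times, and $\sum_jn_j(t)=t+X(t)$.

Let $F_j$ be the event that $n_j(t)>N$ and $X(t)\le T$ for some $t\le T$. At most $2T/N\le K/16$ of these events occur together. Moreover, $F_j$ is decided when the clustering that first makes $n_j(t)>N$ is chosen. It therefore depends on the edges $(v,j)$, $v\in V_r$, only through their first $N$ samples.

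Condition on the hidden outputs of all other roots. Then $J_r$ is uniform on $K/2+1$ outputs. Let $\mathbb P_j$ be the law given $J_r=j$. Let $\mathbb P_\varnothing$ be the law in which all $\theta_{vj}$ with $v\in V_r$ come from $\nu_0$. By (iii), $\mathbb P_j(F_j)\le\mathbb P_\varnothing(F_j)+1/128$. Averaging over $j$ gives

$$\Pr(F_{J_r})\le\frac18+\frac1{128}.$$

On the event in (ii), every summand of $Z_r$ is nonnegative. If also $F_{J_r}$ fails, then either $X(T)>T$, or $j_r(\mathcal C_t)=J_r$ in at most $N\le T/2$ rounds. In both cases $Z_r\ge\gamma_rT/2$. Outside the event in (ii), $Z_r\ge-8\lambda^2\gamma_rT$. Thus

$$\mathbb EZ_r\ge\Big(1-\frac18-\frac1{128}-\frac2{n^3}\Big)\frac{\gamma_rT}2-\frac{16\lambda^2}{n^3}\gamma_rT\ge\frac{\gamma_rT}3.$$

By Lemma 4, the regret averaged over the prior is at least

$$\sum_r\mathbb EZ_r-\varepsilon TB_0\ge(10-5)\varepsilon\lambda\kappa T\sum_rs_r.$$

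Each realization of $\theta$ is an independent instance, which completes the proof. □

### A.4: Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1* Set

$$L=2\lambda,\qquad\kappa=\frac1{8N(240\varepsilon\lambda^3)^2},\qquad\delta=240\varepsilon\lambda^3\kappa.$$

Since $N\ge T/n$, we have $\kappa\le n^{-3}$. The bounds on $s_r$ give $\gamma_r\le\kappa$ and $\delta/\kappa\le8\lambda^2/s_r\le1/2$. Also $s_r\delta=2L^2\gamma_r$.

Let $\nu_\xi$ be the law of $\delta\sin(\pi(2I+\xi)/L)$, where $I$ is uniform on $\{0,\dots,L-1\}$. Then $g_{rj}\le s_r\delta$, so (i) holds.

Summing the sines shows that the expected positive part is $(\delta/L)\cot(\pi/L)$ under $\nu_0$ and $(\delta/L)/\sin(\pi/L)$ under $\nu_1$. The difference is

$$\frac\delta L\tan\frac\pi{2L}\ge\frac\delta{L^2}.$$

Given $J_r$, the mean of $g_{rJ_r}$ thus exceeds that of every other $g_{rj}$ by at least $2\gamma_r$. By Hoeffding's inequality, each $g_{rj}$ deviates from its mean by more than $\gamma_r/2$ with probability at most $2\exp(-s_r/(8L^4))\le2n^{-4}$. A union bound gives (ii).

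The average of a trigonometric polynomial of degree below $L$ over $L$ equally spaced angles is its constant term. Hence the moments $M_{\xi,i}=\mathbb E_{\nu_\xi}\theta^i$ agree for $i<L$.

Put $\sigma^2=\kappa(1-\kappa)$, so that $N\delta^2/\sigma^2\le1/4$. Relative to Bernoulli$(\kappa)^{\otimes N}$, the density of $Q_\xi$ at $y$ is

$$f_\xi(y)=\mathbb E_{\theta\sim\nu_\xi}\prod_{t=1}^N\Big(1+\frac\theta\sigma\cdot\frac{\kappa-y_t}\sigma\Big).$$

Products of the variables $(\kappa-y_t)/\sigma$ over distinct index sets are orthonormal. Therefore

$$\|f_1-f_0\|_2^2=\sum_{i\ge L}\binom Ni\frac{(M_{1,i}-M_{0,i})^2}{\sigma^{2i}}\le4\sum_{i\ge L}\frac{4^{-i}}{i!}\le4\cdot4^{-L}.$$

It follows that $\mathrm{TV}(Q_0,Q_1)\le2^{-L}\le n^{-2}$, and (iii) holds because $s_r\le n$. Finally, $\kappa T=\Omega(K/(\varepsilon^2\lambda^6))$, so Lemma 5 gives the claim. □

*Proof of Theorem 2* By Lemma 1, we may assume that $n$ is large and $\varepsilon\le1/(60\lambda)$. Let $K$ be the largest power of two with $K(2\lambda+2)\le n$. Then $G$ contains a $(K,1)$-block.

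Let $\nu_0$ be the point mass at $0$ and $\nu_1$ the point mass at $\gamma=30\varepsilon\lambda\kappa\le\kappa/2$. Conditions (i) and (ii) are immediate. Take $\kappa=c/(N(30\varepsilon\lambda)^2)\le n^{-3}$. Then

$$\chi^2(Q_1\|Q_0)=\Big(1+\frac{\gamma^2}{\kappa(1-\kappa)}\Big)^N-1\le e^{2c}-1,$$

so (iii) holds for a small absolute $c$. Lemma 5 gives $R_{\min}=\Omega(K^2/(\varepsilon\lambda))=\Omega(n^2/(\varepsilon\lambda^3))$. □

### A.5: Proofs of Lemmas 2 and 3

*Proof of Lemma 2* Let $n_d$ be the order of the $d$-core, the largest subgraph of minimum degree at least $d$. Repeatedly delete a vertex of minimum degree. A vertex deleted with degree $x$ belongs to the $x$-core, and $x\le\sum_{i\ge0:\,2^i\le x}2^i$. Hence $m\le\sum_{i=0}^{\lambda-1}2^in_{2^i}$, and some $d$ satisfies $dn_d\ge m/\lambda$.

Put $k=\lceil d/(4\lambda)\rceil$, and start with the $d$-core as a single part. While a part with at least two vertices is not $k$-connected, split it as follows. If it has at most $k$ vertices, split off one vertex. Otherwise, choose a separator of size below $k$ and split off the smallest component left by its removal.

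A split cuts at most $k-1$ edges per vertex split off, and at least halves the size of that vertex's part. In total, fewer than $dn_d/4$ edges are cut. Every final singleton has lost at least $d$ edges, so there are at most $n_d/2$ singletons. The other parts are $k$-connected, and $k\sum_ih_i\ge dn_d/(8\lambda)\ge m/(8\lambda^2)$. □

*Proof of Lemma 3* We contract random stars until the graph has many closed 4-walks. Define

$$\bar n_i=n\Big(\frac{1+1/\lambda}2\Big)^i,\qquad\Delta_i=\frac{\lambda^6m}n\big(2(1+1/\lambda)\big)^i.$$

For $i\le\lambda$ we have $\lambda^6m\le\bar n_i\Delta_i\le8\lambda^6m$. We construct simple minors $G_i$ with at most $\bar n_i$ vertices, maximum degree at most $\Delta_i$, and at least $m(1-i/(2\lambda))$ edges. By (b), we may take $G_0=G$. Since $\bar n_\lambda<3$, the construction must stop before reaching $G_\lambda$.

Given $G_i$, write $\bar n=\bar n_i$ and $\Delta=\Delta_i$. Repeatedly delete vertices of degree below $m/(4\lambda\bar n)$. This loses at most $m/(4\lambda)$ edges and leaves minimum degree at least $\Delta/\lambda^8$. Let $A$ be the adjacency matrix of the remaining graph. Stop if

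$$\operatorname{tr}A^4\ge m\Delta^2/\lambda^{40}.\tag{2}$$

*Contraction when (2) fails.* Call a vertex *light* if its degree is at most $\Delta/\lambda^4$. At most $2m\lambda^4/\Delta\le\bar n/\lambda$ vertices are not light. Each light vertex independently points to a uniform neighbor.

The total degree of the vertices pointing to a given vertex is a sum of independent variables in $[0,\Delta/\lambda^4]$, with mean at most $\Delta$. By Chernoff's bound, all these totals are at most $(1+1/\lambda)\Delta$ with probability at least $1-ne^{-\lambda^2/3}\ge3/4$.

Delete one pointer from every directed cycle, leaving rooted trees. While a tree has at least two vertices, take a deepest vertex, and remove its parent and that parent's remaining children as a star. Only the tree's root can be left over. If that root is light, it lay on a cycle and so had a child, which is now a star center. Add the root to that star.

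Every light vertex now lies in a star with at least two vertices. Contracting the stars leaves at most $(\bar n+\bar n/\lambda)/2=\bar n_{i+1}$ vertices. Their degrees are at most $\Delta+(1+1/\lambda)\Delta+\Delta/\lambda^4\le\Delta_{i+1}$.

An edge is lost if it becomes a loop or is parallel to a retained edge. Apart from at most $n$ star edges, each lost edge lies on a cycle of length $j\in\{3,4,5,6\}$ with at least $j-2$ pointer edges. Any given $j-2$ edges all carry pointers with probability at most $(2\lambda^8/\Delta)^{j-2}$. The expected number of these lost edges is thus

$$O\Big(\sum_{j=3}^6(\lambda^8/\Delta)^{j-2}\operatorname{tr}A^j\Big)=O(m/\lambda^8).$$

Here we used the failure of (2), the inequality $\operatorname{tr}A^j\le\Delta^{j-4}\operatorname{tr}A^4$ for $j\ge4$, and $\operatorname{tr}A^3\le\sqrt{2m\operatorname{tr}A^4}$.

By Markov's inequality and $n\le m/\lambda^{50}$, some outcome satisfies the degree bound and loses at most $m/(4\lambda)$ edges. It gives $G_{i+1}$.

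*Extraction when (2) holds.* Suppose that at least half of the closed 4-walks survive. Some ordered edge $(u,v)$ then starts at least $\Delta^2/(4\lambda^{40})$ of them. The neighborhoods of $u$ and $v$ together have at most $2\Delta$ vertices and span at least $\Delta^2/(8\lambda^{40})$ edges. Remove these vertices and repeat.

Each removal destroys at most $8\Delta^4$ closed 4-walks. We therefore obtain $P\ge m/(16\Delta^2\lambda^{40})$ disjoint subgraphs, each of average degree at least $\Delta/(8\lambda^{40})$.

For an absolute constant $c$, average degree at least $ch\sqrt{\log h}$ forces a complete minor of order $h$ (Kostochka 1984; Thomason 1984). Each subgraph thus has such a minor with $h=\lfloor\Delta/\lambda^{41}\rfloor$. Since $\Delta\ge\lambda^{56}$, we get $h\ge\lambda^8$ and $Ph^2\ge m/\lambda^{123}$. □

### A.6: Proofs of Theorem 1 and Corollary 1

By Lemma 1, we may assume that $n$ is sufficiently large, $m\ge n\lambda^{50}$ and $\varepsilon\le\lambda^{-7}$.

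*Case (a).* We use Theorem 1.2 of Censor-Hillel et al. (2014): the vertices of a $k$-connected graph of order $h$ can be partitioned into $\Omega(k/\log^5h)$ connected dominating sets.

Take the subgraphs of Lemma 2, and let $K$ be the largest power of two not exceeding $k/\lambda^7$. Then

$$K\sum_ih_i\ge\frac m{16\lambda^9},\qquad K\ge\frac m{16\lambda^9n}\ge128.$$

Each subgraph has a partition into at least $2K(D+1)$ connected dominating sets. Use the $K(D+1)$ smallest as hubs. At least $h_i/2$ vertices remain available as singleton leaves, and domination gives all required adjacencies. We obtain disjoint $(K,s_i)$-blocks with

$$s_i=\Big\lfloor\min\Big\{\frac{h_i}K,\frac1{30\varepsilon\lambda}\Big\}\Big\rfloor\ge512\lambda^5.$$

Since $\varepsilon\le m/n^2$, their total number $b$ of leaves satisfies

$$Kb=\frac{K^2}2\sum_is_i=\Omega\Big(\min\Big\{K\sum_ih_i,\frac{K^2}{\varepsilon\lambda}\Big\}\Big)=\Omega(m/\lambda^{19}).$$

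*Case (b).* Take the minors of Lemma 3. Let $K$ be the largest power of two not exceeding $h/\lambda^7$, and let $s=512\lambda^5$. For large $n$ we have $K\ge128$, $s\le1/(30\varepsilon\lambda)$ and $K(D+1)+Ks/2\le h$. Each minor therefore contains a $(K,s)$-block, and $Kb=PK^2s/2=\Omega(m/\lambda^{132})$.

In both cases, Proposition 1 proves Theorem 1. □

For Corollary 1, take $T$ large and $\varepsilon=n^2/\sqrt T$, so that (a) holds. The hypothesis and the inequality $\sqrt{\Lambda x}\le\varepsilon x+\Lambda/(4\varepsilon)$ give $R_{\min}\le\Lambda/(4\varepsilon)+\Gamma(T)$. Multiply by $\varepsilon$, apply Theorem 1, and let $T\to\infty$. □

### A.7: Proofs of Theorems 3 and 4

Let $S$ be a sum of independent $[0,1]$ variables, and let $0<\eta\le1/2$. Then $\mathbb E(1\pm\eta)^S\le e^{\pm\eta\mathbb ES}$ and $\ln(1\pm\eta)\ge\pm\eta-\eta^2$. By Markov's inequality, with probability at least $1-2e^{-\ell}$,

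$$|S-\mathbb ES|\le\eta S+\ell/\eta.\tag{3}$$

By Ville's maximal inequality, (3) holds with the same probability for all partial sums of a sequence simultaneously.

*Proof of Theorem 3* Give each epoch fresh sample sequences. Call it *good* if $|S_p-N_p\mu_p|\le\eta S_p+B$ for all arms and all sample counts. Given the past, this has probability at least $1-\eta$.

In a good epoch $w_p\le\mu_p$, so the played clustering has $w$-cost at most $\rho\,\mathrm{OPT}$. Also, for $N_p\ge1$,

$$(1-3\eta)\mu_p-w_p\le\min\{\mu_p,\,2B/N_p-\eta\mu_p\}.$$

Sum the left side over the plays of $p$; arms with $\mu_p=0$ contribute nothing. Counts up to $2B/\mu_p$ contribute at most $1+2B$. Counts between $2B/\mu_p$ and $2B/(\eta\mu_p)$ contribute at most $1+2B\ln(1/\eta)$. Later terms are nonpositive.

The observed loss $Y=\sum_pS_p$ satisfies $(1-\eta)Y\le\sum_pN_p\mu_p+2mB$. Hence, after $t$ rounds of a good epoch,

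$$(1-4\eta)Y\le\rho t\,\mathrm{OPT}+R.$$

A completed good epoch has $Y\ge R/\eta$, and so $(1-5\eta)Y\le\rho t\,\mathrm{OPT}$. Every epoch has $Y\le R/\eta+m\le2R/\eta$.

Let $\bar Y=\mathbb E\sum_td(\mathcal C_t)$, which is also the expected total observed loss. In expectation, at most $1+\eta\bar Y/R$ epochs are started. Bad epochs therefore contribute expected loss at most $2R+2\eta\bar Y$. Including the unfinished epoch,

$$(1-7\eta)\bar Y\le\rho T\,\mathrm{OPT}+3R.$$

The claim follows from $1/(1-7\eta)\le1+\varepsilon$. □

*Proof of Theorem 4, full information* Put $\eta=\varepsilon/4$ and $B=(n\ln n+\ln(2mT))/\eta$. In round $t>1$, apply (3) to the cumulative loss $S_{\mathcal C}$ of every clustering. With probability at least $1-1/(mT)$, the empirical minimizer $\mathcal C_t$ and an optimal clustering $\mathcal C^*$ satisfy

$$(t-1)d(\mathcal C_t)\le(1+\eta)S_{\mathcal C^*}+B\le(1+\varepsilon)(t-1)\mathrm{OPT}+3B.$$

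Summing over rounds gives regret at most $m+1+3B(1+\ln T)$. □

*Proof of Theorem 4, MAX-CC* Let $M=\sum_p\mu_p$. The trivial clusterings show that $\mathrm{OPT}\le M\le2\,\mathrm{OPT}$. We bound the exact regret, which can only increase if the last phase is completed.

Consider one phase. By (3) with parameter $1/2$, each arm satisfies

$$\mu_p\le u_p\le4\mu_p+10\ell/q$$

except with probability $2e^{-\ell}$. Differentiating the objective of Step 2 in the direction of an active clustering $\mathcal C$ gives $\sum_{p\in\mathcal C}u_p/\pi_p\le U$.

In Step 3, arm $p$ receives $N_p\ge q$ samples. Except with probability $e^{-\ell}$, it also receives at least $\tau\pi_p/2$. This follows from Chernoff's bound if $\tau\pi_p\ge8\ell$, and from $q\ge8\ell$ otherwise.

Condition on Step 1 and on these counts. The estimation error of an active $\mathcal C$ is a sum of independent centered terms bounded by $1/q$. Its variance is at most $\sum_{p\in\mathcal C}\mu_p/N_p\le2U/\tau$. By Bernstein's inequality and a union bound, except with probability $2e^{-\ell}$, all these errors are at most

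$$2\sqrt{UH/\tau}+H/q\le\zeta\le4\eta M+\frac{20m\ell}\tau+\frac{2H}{\eta\tau}.$$

The total failure probability is at most $8mTe^{-\ell}\le1/(mT)$, so failures contribute at most $1$ to the regret. Otherwise an optimal clustering always stays active, and every survivor of a phase is within $4\zeta$ of optimal.

The first phase costs $O(m\ell)$. A later phase costs at most $4qM+4\tau\zeta'$, where $\zeta'$ belongs to the preceding phase. This is at most $20\eta\tau M+O(m\ell+H/\eta)$.

There are $O(\log(2T))$ phases, and their values of $\tau$ sum to at most $2T$. The exact regret is therefore at most

$$40\eta TM+O\big((m+n/\varepsilon)\log^2(nT)\big).$$

The first term is at most $\varepsilon T\,\mathrm{OPT}/2$, which is covered by the allowance $\varepsilon T\,\mathrm{OPT}/(1+\varepsilon)$. □
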